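# Universal Aggregation in Expectation with One or Two Log-Normally Weighted Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic sum needs latent dimension $N$ to approximate all continuous functions of multisets of $N$ scalars. We study a randomly weighted sum of the raw features, followed by a learned readout and an expectation over the noise, on multisets of size at most $N\ge2$.

For features in $[a,b]\subset(0,\infty)$ and independent log-normal weights of log-variance $s^2$, we prove that **one sum is a universal approximator if and only if $s^2\ge\log(b/a)$, and two independent sums are universal for every $s>0$.** Neither answer depends on $N$. Bernoulli and uniform weights need at least $N$ sums, and Gaussian weights never suffice when $N\ge3$.

For compact sets of positive vectors and a positive definite log-covariance with positive entries, the threshold becomes a lattice packing condition, up to boundary cases, and two sums again suffice. Finally, with a generic noise covariance and one extra channel whose noise is passed once along the edges, a single sum is universal on graphs of bounded size with features in a compact set. These results concern exact expectations and do not bound the number of Monte Carlo samples.

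## 1 Introduction: Sum Aggregation and Its Dimension Barrier

Graph neural networks (GNNs) and set networks compress a multiset by summing encodings of its elements (Zaheer et al., 2017; Xu et al., 2019). With continuous features this step is a bottleneck. Distinguishing multisets of $N$ real numbers takes $N$ continuous aggregators (Corso et al., 2020), and even approximating every continuous function of them takes a sum of dimension $N$ (Wagstaff et al., 2022).

Wang and Karaletsos (2021) proposed *stochastic aggregation* (STAG) as a remedy, with each message multiplied by a random weight. They showed that for uniform weights the law of $\sum_i z_ix_i$ determines a multiset of nonzero reals. They argued that the gain survives when the noise is averaged out after a nonlinearity, so that one aggregator can do the work of many. They also asked whether dependent noise could take STAG beyond the Weisfeiler–Leman (WL) test.

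Injectivity of the law does not establish the claim about averaging. For a fixed nonlinearity $\psi$, the number $\mathbb E\,\psi(\sum_iz_ix_i)$ cannot be both continuous and injective on multisets of size two. So $\psi$ must depend on the task, and the question is whether these expectations are *dense* among continuous multiset functions. This asks a function of one variable to stand in for an arbitrary symmetric function of $N$ variables.

Our contributions are the following.

- For log-normal noise on a positive interval, we find the exact number of sums needed for density. It is one at and above an explicit noise level and two below it (Theorem 1). We extend this to positive vectors under nondegenerate, positively correlated noise (Theorem 2).
- We show that on scalar features the Bernoulli, uniform and Gaussian noise used in STAG gives no saving over the deterministic bound (Proposition 1).
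- We show that one sum with generic, graph-dependent log-normal noise is universal in expectation on graphs of bounded size with features in a compact set (Theorem 3). Only the readout is learned.

## 2 Preliminaries

### 2.1 Multisets and Graphs

Features lie in a compact set $K\subset\mathbb R^C$. A multiset of size $n\le N$ is represented by $x=(x_1,\dots,x_n)\in K^n$. A *target* is a continuous function on $\bigsqcup_{n\le N}K^n$ that is invariant under permuting the elements.

Graphs are simple and undirected, with adjacency matrix $A$ and node features $x_v\in K$. A target on graphs is invariant under isomorphism and continuous in the features.

### 2.2 Notation

The symbol $\odot$ is the coordinatewise product, and $\exp$ and $\log$ act coordinatewise. The first coordinate vector is $e_1$. For $j\in\mathbb N^C$, where $0\in\mathbb N$, we use the multi-index notation $|j|$, $j!$, $y^j$, $\partial^j$ and $\binom lj$.

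## 3 Related Work

### 3.1 Deterministic Aggregators

Sums of dimension $2NC+1$ embed multisets of at most $N$ vectors in $\mathbb R^C$ (Amir et al., 2023). By the lower bounds above, linear growth in $N$ is unavoidable even with a freely chosen continuous encoder.

### 3.2 Randomized Invariant Models

Random node features make GNNs universal on graphs of bounded size (Abboud et al., 2021; Gonon et al., 2026), and random dropouts increase expressiveness (Papp et al., 2021). The universal constructions adapt the message-passing network to the size bound and the target. Nerem et al. (2026) study expected outputs and prove that uniformly Lipschitz models are not universal over all sizes at once. Cotta et al. (2023) use randomness to reduce the resources needed for set classification, by learning the distribution of a linear classifier.

If the encoder may depend on the target and the readout sees the random seed, reducing the dimension is easy. By Stone–Weierstrass, a target is close to a linear combination of products $\prod_i\phi_t(x_i)$ with $\phi_t>0$. One can sample $t$ and aggregate $\log\phi_t(x_i)$. Our setting has no learned encoder, the noise law is fixed, and the readout sees only the noisy sum.

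### 3.3 Techniques

We prove density by duality, as in Cybenko (1989). Our main lemma is an all-orders moment version of the principle that a large log-normal sum is dominated by one term (Asmussen and Rojas-Nandayapa, 2008). The obstruction below the threshold uses the scaling identity behind Leipnik's (1991) equation for the log-normal characteristic function.

For two sums we multiply functions with opposite oscillations, an idea from Calderón (1980). The lower bounds for Bernoulli and uniform noise annihilate ridge functions by differential operators, as in Diaconis and Shahshahani (1984).

## 4 Theory: Marginalized Stochastic Aggregation

Fix a noise law on $\mathbb R^C$ with all moments finite. A *head* is one independently perturbed sum. With $H$ heads, put

$$
Y^{(t)}=\sum_{i=1}^n z_i^{(t)}\odot x_i,\qquad f_\psi(x)=\mathbb E\,\psi\big(Y^{(1)},\dots,Y^{(H)}\big),
$$

where the vectors $z_i^{(t)}$ are independent samples of the noise. The latent dimension is $HC$.

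**Definition 1.** *$H$ heads are universal on $K$ up to size $N$ if every target is a uniform limit of functions $f_\psi$ with $\psi\in C_c^\infty(\mathbb R^{HC})$.*

The moments of the sums are bounded uniformly in $x$. Allowing all continuous $\psi$ of polynomial growth therefore gives the same closure. So does taking $\psi$ to be a ReLU network, since these include all compactly supported piecewise linear functions.

*Log-normal noise with log-covariance $\Gamma$* means $\log z\sim\mathcal N(0,\Gamma)$. Normalizing the noise to mean one only rescales the arguments of $\psi$.

## 5 Log-Normal Noise Removes the Dimension Barrier

The deterministic benchmark is the following.

**Theorem (Wagstaff et al., 2022, Section 4.1).** *If $m<N$, some continuous symmetric function on $[a,b]^N$ is not a uniform limit of functions $\psi(\sum_i\phi(x_i))$ with continuous $\phi:[a,b]\to\mathbb R^m$ and $\psi:\mathbb R^m\to\mathbb R$.*

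With log-normal weights, the dependence on $N$ disappears. All proofs are in Section A.

**Theorem 1.** *Let $0<a<b$ and $N\ge2$, and let the noise be scalar log-normal with log-variance $s^2>0$. The least number of heads that is universal on $[a,b]$ up to size $N$ is*

$$
1\quad\text{if }s^2\ge\log(b/a),\qquad\qquad 2\quad\text{if }s^2<\log(b/a).
$$

To see where the threshold comes from, expand a high moment around its dominant element:

$$
e^{-k^2s^2/2}\,\mathbb EY^k\ \approx\ \sum_i\sum_{j\ll k}\binom kj e^{-j^2s^2/2}\,\big(e^{-js^2}x_i\big)^{k-j}\,\mathbb E(Y-z_ix_i)^j .
$$

The $j$th term stores the $j$th moment of all the *other* elements at the location $e^{-js^2}x_i$. If the intervals $e^{-js^2}[a,b]$ do not overlap, the terms can be separated and the elements removed one at a time. If they overlap, every $f_\psi$ satisfies a differential identity that some targets violate. A second head resolves the overlap.

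For vectors, the threshold is a packing condition like that of the lattice sampling theorem (Petersen and Middleton, 1962).

**Theorem 2.** *Let $K\subset(0,\infty)^C$ be compact. Let the noise be log-normal, with $\Gamma$ positive definite and all its entries positive. Consider the translates $\log K+\Gamma d$ for $d\in\mathbb Z^C$.*

1. *If they are pairwise disjoint, one head is universal up to every size $N$.*
2. *If two of them have intersecting interiors, one head is not universal for any $N\ge2$.*
3. *In every case, two heads are universal up to every size $N$.*

One admissible choice is $z_{ic}=\exp(g_i+g_{ic})$ with i.i.d. nondegenerate centered Gaussians. This is one weight per message times one weight per feature.

**Corollary 1.** *Let $\Gamma$ be as in Theorem 2 and let $K\subset\mathbb R^C$ be any compact set. There is a bias $\beta$, depending only on $K$ and $\Gamma$, such that for every $N$ the functions $\mathbb E\,\psi(\sum_iz_i\odot(x_i+\beta\mathbf 1))$ are dense among targets.*

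Indeed, the diameter of $\log(K+\beta\mathbf 1)$ tends to zero as $\beta\to\infty$, so part 1 applies. In expectation, a neighborhood of bounded size can thus be aggregated in the dimension of a single message.

## 6 The Standard Noise Models Do Not

Both the marginal law of the noise and its dependence across features matter.

**Proposition 1.** *Let $K$ have nonempty interior.*

1. *For $C=1$ and finitely supported or uniform noise, universality requires $H\ge N$.*
2. *For $C=1$, Gaussian noise and $N\ge3$, no number of heads is universal.*
3. *For $C\ge2$, $N\ge2$ and noise with independent coordinates, no number of heads is universal.*
4. *If all coordinates of the noise are equal, universality requires $H\ge\min(N,C)$.*

Part 1 includes the uniform noise for which the law of a single sum determines the multiset. Determining a multiset in law is therefore strictly weaker than approximating its functions in expectation.

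## 7 One Sum with Dependent Noise Is Universal on Graphs

We now let the graph correlate the noise. Put an independent standard Gaussian $\xi_{uv}=\xi_{vu}$ on each edge and on a self-loop at each node. Independently, draw i.i.d. vectors $g_v\sim\mathcal N(0,\Theta)$ in $\mathbb R^{C+1}$. Define

$$
a_v=\frac{\xi_{vv}+\sum_{u\sim v}\xi_{uv}}{\sqrt{1+\deg v}},\qquad
Y=\sum_v \exp\big(s(g_v+a_ve_1)\big)\odot(1,x_v).
\tag{1}
$$

This is one round of scalar message passing followed by a sum. No feature is sent along an edge.

**Theorem 3.** *Let $s>0$. Let $\Theta$ be positive semidefinite with positive entries, and suppose $(\Theta d)_1$ is transcendental for every nonzero $d\in\mathbb Z^{C+1}$. For every compact $K\subset\mathbb R^C$ and every $N$, each target on graphs with at most $N$ nodes and features in $K$ is a uniform limit of functions $\mathbb E\,\psi(Y)$ with $\psi\in C_c^\infty(\mathbb R^{C+1})$.*

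The arithmetic condition excludes only a null set of matrices. An explicit admissible choice is $\Theta_{cc'}=\pi^{-c-c'}$.

The layer (1) is the same for every size bound, target and accuracy. In particular, the law of $Y$ separates all non-isomorphic attributed graphs. Dependent noise therefore takes stochastic aggregation beyond WL.

## 8 Discussion

Averaging after the nonlinearity can make one aggregator do the work of arbitrarily many. Log-normal noise achieves this on a positive interval exactly when its log-variance covers the logarithmic range of the features, and a second head removes that requirement.

The readout depends on $N$, the target and the accuracy. We give no bound on its size or on the variance of $\psi(Y)$, so we make no claim of computational efficiency. In Theorem 2, we have settled the case of translates that touch without overlapping interiors only for scalar intervals. We also do not know whether Theorem 3 needs its arithmetic condition.

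---

# Supplementary Material

## A Theorems and Proofs

We use two classical facts.

- **(PWS)** If the Fourier transform of a compactly supported distribution on $\mathbb R^C$ is $O(e^{\rho\|\zeta\|})$ on $\mathbb C^C$, then the distribution is supported in the closed ball of radius $\rho$ about $0$ (Paley–Wiener–Schwartz; Schwartz, 1966, Ch. VII).
- **(Log)** If $F\not\equiv0$ is bounded and continuous on $\operatorname{Re}w\ge0$ and holomorphic inside, then $\int\log|F(\mathrm i\tau)|\,(1+\tau^2)^{-1}d\tau>-\infty$ (Garnett, 1981, Ch. II).

### A.1 A Common Setting

We treat multisets and graphs together. For $n\le N$, let $\mathcal B_n$ be a finite set of symmetric $n\times n$ matrices with zero diagonal, closed under relabeling. An input is a pair $(B,x)\in\mathcal B_n\times K^n$. Its noise has centered, jointly Gaussian logarithms with

$$
\operatorname{Cov}(\log z_{ic},\log z_{i'c'})=\mathbf 1_{i=i'}\Gamma_{cc'}+\mathbf 1_{c=c'=1}B_{ii'} .
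$$

Multisets are the case $\mathcal B_n=\{0\}$. Let $\Lambda$ be the additive group generated by the entries of all the matrices $B$, and let $B_{\max}\ge0$ be the largest entry. We assume

$$
\delta:=\min\Big(\min_{c,c'}\Gamma_{cc'},\ \Gamma_{11}-B_{\max}\Big)>0 .
$$

Write

$$
W_i=z_i\odot x_i,\qquad Q(j)=\tfrac12j^\top\Gamma j,\qquad D^jy=e^{-\Gamma j}\odot y,\qquad \gamma_j=e^{-Q(j)}/j! .
$$

The dilation $D^j$ is defined for all $j\in\mathbb Z^C$. For $m_1,\dots,m_n\in\mathbb N^C$,

$$
\mathbb E\prod_iW_i^{m_i}=\Big(\prod_ix_i^{m_i}\Big)\exp\Big(\sum_iQ(m_i)+\sum_{i<i'}B_{ii'}m_{i1}m_{i'1}\Big).
\tag{2}
$$

Throughout, $\nu=(\nu_0,\dots,\nu_N)$ is a finite signed measure on inputs that is invariant under relabeling. By Hahn–Banach, the Riesz theorem and averaging over permutations, universality holds if the only such $\nu$ annihilating every $f_\psi$ is zero. For an annihilating $\nu$, the signed mixture of the output laws is the zero measure. Hence $\nu$ also annihilates every moment of the output.

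For $0\le r\le N$, $k=(k_1,\dots,k_r)\in(\mathbb N^C)^r$ and $l\in\mathbb N^C$, define

$$
S_r(k;l)=\sum_{n=r}^N\frac{n!}{(n-r)!}\int\mathbb E\Big[\prod_{i\le r}W_i^{k_i}\Big(\sum_{i>r}W_i\Big)^{l}\Big]\,d\nu_n ,
$$

with $0^0=1$. If $\nu$ annihilates one head, then $S_0\equiv0$.

### A.2 Removing One Element

**Lemma 1.** *Fix $r<N$ and $k\in(\mathbb N^C)^r$. There are finite signed measures $\mu_j$, $j\in\mathbb N^C$, such that*

$$
S_{r+1}(k,p;j)=e^{Q(p)}\int y^p\,d\mu_j(y)\qquad(p\in\mathbb N^C).
\tag{3}
$$

*Each $\mu_j$ is supported on finitely many sets $e^{\lambda e_1}\odot K$ with $\lambda\in\Lambda$. The sets $D^j(\operatorname{supp}\mu_j)$ shrink to the origin as $|j|\to\infty$. If $S_r(k;l)=0$ for all $l$, then*

$$
\sum_j\gamma_j\int(\partial^j\Phi)(D^jy)\,d\mu_j(y)=0\qquad\text{for all }\Phi\in C_c^\infty(\mathbb R^C\setminus\{0\}),
\tag{4}
$$

*where only finitely many terms can be nonzero.*

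*Proof.* Expand $S_{r+1}(k,p;j)$ by the multinomial theorem and (2). The exponents are $m_i=k_i$ for $i\le r$, $m_{r+1}=p$, and $\sum_{i>r+1}m_i=j$. Each term depends on $p$ only through the factor

$$
e^{Q(p)}\big(e^{\lambda e_1}\odot x_{r+1}\big)^p,\qquad \lambda=\sum_{i\ne r+1}B_{r+1,i}\,m_{i1}\in\Lambda .
$$

Multiply $\nu_n$ by the remaining factors and push it forward under $(B,x)\mapsto e^{\lambda e_1}\odot x_{r+1}$. Summing over the finitely many terms defines $\mu_j$ and proves (3). Since $\lambda\le j_1B_{\max}+O(1)$, every point of $D^j(\operatorname{supp}\mu_j)$ has norm $O(e^{-\delta|j|})$.

Now fix $J$ and let $|l|>2J$. Expand $S_r(k;l)$ over exponents with $\sum_{i>r}m_i=l$, and split the terms into two groups.

*Terms with $|m_i|\ge|l|-J$ for some $i>r$.* This index is unique. By invariance of $\nu$, these terms sum to

$$
\sum_{|j|\le J,\ j\le l}\binom lj S_{r+1}(k,l-j;j).
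$$

We have $Q(l)=Q(l-j)+Q(j)+(l-j)^\top\Gamma j$ and $\binom ljy^{l-j}=\partial^j(y^l)/j!$. By (3), the sum equals $e^{Q(l)}u_J(y^l)$, where $u_J$ is the compactly supported distribution

$$
u_J(\Phi)=\sum_{|j|\le J}\gamma_j\int(\partial^j\Phi)(D^jy)\,d\mu_j(y).
$$

*Terms with $|m_i|<|l|-J$ for all $i>r$.* With all indices in the following sums larger than $r$,

$$
\begin{aligned}
\sum_iQ(m_i)+\sum_{i<i'}B_{ii'}m_{i1}m_{i'1}
&\le Q(l)-\delta\sum_{i<i'}|m_i||m_{i'}|\\
&=Q(l)-\frac\delta2\sum_i|m_i|\big(|l|-|m_i|\big)\\
&\le Q(l)-\frac{\delta J|l|}2 .
\end{aligned}
$$

The rest of the exponent in (2) is $O(1+|l|)$. The multinomial coefficients sum to at most $N^{|l|}$, and $K$ is bounded. These terms therefore total $O(e^{Q(l)}\rho_J^{|l|})$, where $\rho_J=Re^{-\delta J/2}$ and $R>0$ does not depend on $J$ or $l$.

If $S_r(k;\cdot)\equiv0$, the two groups cancel. After enlarging the constant to cover $|l|\le2J$, we get $|u_J(y^l)|\le c_J\rho_J^{|l|}$ for all $l$. Summing the Taylor series of the Fourier transform gives

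$$
|\widehat{u_J}(\zeta)|\le c_J\exp\Big(\rho_J\sum_c|\zeta_c|\Big).
$$

By (PWS), $u_J$ is supported in the ball of radius $\sqrt C\rho_J$, and this radius tends to zero. For a given $\Phi$ and all large $J$, the number $u_J(\Phi)$ is thus both zero and equal to the left side of (4). ∎

**Lemma 2.** *Suppose that all matrices $B$ are zero, or that $K\subset\{1\}\times\mathbb R^{C-1}$. If $S_N\equiv0$, then $\nu_N=0$.*

*Proof.* Let $\nu_{N,B}$ be the part of $\nu_N$ with matrix $B$. By (2), the identity $S_N(k;0)=0$ reads

$$
\sum_B\exp\Big(\sum_{i<i'}B_{ii'}k_{i1}k_{i'1}\Big)\int\prod_ix_i^{k_i}\,d\nu_{N,B}=0 .
$$

In the first case, this says that all moments of $\nu_N$ vanish.

In the second case, the integrals do not depend on the exponents $k_{i1}$. A nonzero polynomial cannot vanish on $\mathbb N^N$, so there is $\kappa\in\mathbb N^N$ for which the numbers $\kappa^\top B\kappa$ are pairwise distinct. Set $k_{i1}=t\kappa_i$. The sequences $t\mapsto\exp(t^2\kappa^\top B\kappa/2)$ have distinct growth rates and are linearly independent. So all moments of every $\nu_{N,B}$ vanish.

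In both cases the Weierstrass theorem finishes the proof. ∎

**Lemma 3.** *Under either hypothesis of Lemma 2, one head is universal if*

$$
K\cap\big(e^{\Gamma d+\lambda e_1}\odot K\big)=\emptyset\qquad\text{for all }d\in\mathbb Z^C\setminus\{0\},\ \lambda\in\Lambda .
\tag{5}
$$

*Proof.* Suppose $\nu\neq0$ annihilates one head, and lower $N$ until $\nu_N\ne0$. We know that $S_0\equiv0$. Assume $S_r\equiv0$ with $r<N$, fix $k$, and apply Lemma 1.

Condition (5) implies that $0\notin K$ and that the compact sets $D^j(\operatorname{supp}\mu_j)$ are pairwise disjoint. They shrink to the origin, so each has a neighborhood avoiding the origin and all the others.

Taking $\Phi$ supported in that neighborhood in (4) gives $\partial^j(D^j_*\mu_j)=0$, where $D^j_*$ denotes the pushforward. The Fourier transform of $D^j_*\mu_j$ is continuous and its product with $\zeta^j$ is zero, so $\mu_j=0$. By (3), $S_{r+1}\equiv0$.

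Induction gives $S_N\equiv0$, which contradicts Lemma 2. ∎

### A.3 Proof of Theorem 2

**Part 1.** *Disjoint translates give universality with one head.*

*Proof.* This is Lemma 3 with all $B=0$ and $\Lambda=\{0\}$. ∎

The negative results use two observations.

- **(O1)** A linear identity among derivatives of $f$ that holds on an open set can be integrated by parts against test functions. It therefore passes to every smooth uniform limit.
- **(O2)** At a point of $(\operatorname{int}K)^n$ with distinct elements, a smooth symmetric function can have any prescribed finite set of derivatives while vanishing outside a small neighborhood of the orbit of that point. To construct it, symmetrize a polynomial times a cutoff.

**Part 2.** *Overlapping interiors rule out one head when $N\ge2$.*

*Proof.* By assumption, for some $d\ne0$ the open set

$$
O=\{u\in\operatorname{int}K:\ e^{\Gamma d}\odot u\in\operatorname{int}K\}
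$$

is nonempty. Write $d=d^+-d^-$ with $d^\pm\in\mathbb N^C$, and consider multisets of size two.

Completing the square in the Gaussian density gives $\mathbb E[z^j\chi(z)]=e^{Q(j)}\,\mathbb E\chi(e^{\Gamma j}\odot z)$ for bounded $\chi$. Differentiating $f=f_\psi$ under the expectation, we obtain for $u,v\in O$

$$
\big(\partial_{x_1}^{d^+}\partial_{x_2}^{d^-}f\big)\big(u,\ e^{\Gamma d}\odot v\big)=\big(\partial_{x_1}^{d^-}\partial_{x_2}^{d^+}f\big)\big(e^{\Gamma d}\odot u,\ v\big),
\tag{6}
$$

because both sides equal

$$
e^{Q(d^+)+Q(d^-)}\ \mathbb E\,(\partial^{d^++d^-}\psi)\Big(e^{\Gamma d^+}\odot(z_1\odot u+z_2\odot v)\Big).
$$

Since $\Gamma d\ne0$, we can choose $u,v\in O$ so that the four vectors appearing in (6) are distinct. By (O2), some smooth target makes the left side nonzero and the right side zero. By (O1), this target is not a uniform limit of functions $f_\psi$. ∎

**Part 3.** *Two heads are universal.*

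*Proof.* Let $M_j(x)=\mathbb E(\sum_iW_i)^j$. The heads are independent, so an annihilating $\nu$ satisfies

$$
\int M_jM_l\,d\nu=0\qquad(j,l\in\mathbb N^C).
\tag{7}
$$

We show by induction on $N$ that (7) forces $\nu=0$. If $\nu_n=0$ for all $n\ge1$, then $j=l=0$ gives $\nu_0=0$. This covers $N=0$.

Otherwise, let $K'\subset K$ be the union of the supports of the first marginals of $|\nu_1|,\dots,|\nu_N|$. It is nonempty and compact, and $\nu_n$ is supported in $(K')^n$. We derive a contradiction.

*Step 1: test functions.* Write $x_{-i}$ for $x$ with its $i$th element deleted. For $\Phi\in C_c^\infty(\mathbb R^C\setminus\{0\})$, put

$$
F_\Phi(x)=\sum_i\sum_j\gamma_j\,(\partial^j\Phi)(D^jx_i)\,M_j(x_{-i}).
$$

This is a finite sum defining a continuous invariant function. Lemma 1 with $r=0$ says that an invariant measure annihilating every $M_j$ annihilates $F_\Phi$. Apply this first to $M_l\,\nu$ and then to $F_\Phi\,\nu$. We obtain

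$$
\int F_\Phi F_\Psi\,d\nu=0
\tag{8}
$$

for real test functions $\Phi,\Psi$, and by bilinearity for complex ones.

*Step 2: an extreme point.* Choose $\alpha\in(0,\infty)^C$ with rationally independent coordinates. Let $x^*$ maximize $\ell(y)=\alpha^\top\Gamma^{-1}\log y$ over $K'$. Since $\ell(D^dy)=\ell(y)-\alpha\cdot d$, we have $D^dx^*\notin K'$ whenever $\alpha\cdot d<0$.

As $\Gamma$ is invertible, a compact neighborhood of $x^*$ in $(0,\infty)^C$ meets $K'$ after only finitely many of the dilations $D^d$. Shrinking it gives an open set $U\ni x^*$ with

$$
D^dU\cap K'=\emptyset\qquad\text{whenever }d\in\mathbb Z^C,\ \alpha\cdot d<0 .
\tag{9}
$$

*Step 3: oscillation.* Fix $j$ and $\varphi\in C_c^\infty(U)$. For $R\ge1$ and $\tau\in[1,2]^C$, let $\omega_c=\tau_cR^{\alpha_c}$ and

$$
\Phi(y)=\varphi(D^{-j}y)\,\exp(\mathrm i\,\omega\cdot D^{-j}y).
$$

For $x_i\in K'$, the term with index $j'$ in $F_\Phi$ vanishes unless $x_i\in D^{j-j'}U$. By (9) and rational independence, this requires $j'=j$ or $\alpha\cdot j'<\alpha\cdot j$. There are finitely many such $j'$, and each contributes $O(R^{\alpha\cdot j'})$.

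In the term $j'=j$, the leading part is the one where all derivatives fall on the exponential. So, for a constant $c_j\ne0$,

$$
\frac{F_\Phi(x)}{c_j\,\omega^j}=\sum_i\varphi(x_i)\,e^{\mathrm i\omega\cdot x_i}M_j(x_{-i})+o(1)\qquad(R\to\infty),
$$

uniformly in $\tau$ and on the support of $\nu$.

Define $\Psi$ in the same way, using the index $l$, the frequency $-\omega$, and a cutoff in $C_c^\infty(U)$ equal to $1$ on $\operatorname{supp}\varphi$. Insert the two normalized functions in (8), average over $\tau$, and let $R\to\infty$.

The average of $e^{\mathrm i\omega\cdot(x_i-x_{i'})}$ tends boundedly to $\mathbf 1_{x_i=x_{i'}}$. When $x_i=x_{i'}$, the multisets $x_{-i}$ and $x_{-i'}$ coincide. Dominated convergence and invariance therefore give

$$
\sum_{n=1}^Nn\int\varphi(x_1)\,w(x)\,M_j(x_{-1})M_l(x_{-1})\,d\nu_n=0,\qquad w(x)=\#\{i:x_i=x_1\}\ge1 .
$$

*Step 4: induction.* Let $\nu'_{n-1}$ be the marginal on $(x_2,\dots,x_n)$ of $n\,\varphi(x_1)\,w\,\nu_n$. This family is invariant and satisfies (7), so it vanishes by the induction hypothesis.

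Since $\varphi\in C_c^\infty(U)$ was arbitrary, $w\,\nu_n$ vanishes on $U\times K^{n-1}$ for every $n\geq1$. As $w\ge1$, so does $\nu_n$. This contradicts $x^*\in K'$. ∎

### A.4 Proof of Theorem 1

**Theorem 1.** *On $[a,b]$ with $N\ge2$, the least universal number of log-normal heads is one if $s^2\ge\log(b/a)$ and two otherwise.*

*Proof.* Theorem 2 with $\Gamma=s^2$ settles everything except universality of one head when $s^2=\log(b/a)$. Let $\nu$ annihilate one head in that case. Only the empty multiset can give $Y=0$, so $\nu_0=0$. Suppose $\nu\ne0$, and lower $N$ until $\nu_N\ne0$.

*Separating the sizes.* On a multiset of size $n\geq 1$, let $\bar g$ be the mean of the variables $g_i=\log z_i$. Then $Y=e^{\bar g}Y'$, where $Y'=\sum_ix_ie^{g_i-\bar g}\ge a$ is independent of $\bar g\sim\mathcal N(0,s^2/n)$. The functions

$$
G_n(w)=\int\mathbb E\,(Y'/a)^{-w}\,d\nu_n
$$

are bounded and continuous on $\operatorname{Re}w\ge0$ and holomorphic inside. The mixture of the laws of $Y$ vanishes, so

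$$
\sum_{n=1}^Ne^{-s^2\tau^2/(2n)}\,G_n(\mathrm i\tau)=0\qquad(\tau\in\mathbb R).
$$

Hence $G_N(\mathrm i\tau)=O(e^{-c\tau^2})$ for some $c>0$, and $G_N\equiv0$ by (Log). By uniqueness of the Fourier transform in the variable $\log Y$, the measure $\nu_N$ alone annihilates one head. We may thus assume $\nu=\nu_N$.

*Removing the elements.* Assume $S_r\equiv0$ with $r<N$, and fix $k$. The measures $\mu_j$ of Lemma 1 are supported in $[a,b]$. Suppose one of them is nonzero, and let $j$ be the least such index.

Put $\theta=e^{-s^2}$, so that $\theta b=a$. For $j'>j$, the measure $D^{j'}_*\mu_{j'}$ is supported in $(0,\theta^ja]$. By (4), the $j$th derivative of $D^j_*\mu_j$ vanishes on $(\theta^ja,\infty)$. On that half-line the measure is therefore given by a polynomial, which is zero because the support is compact. Thus $\mu_j$ is a multiple of the point mass at $a$.

The binomial theorem, (3) and the minimality of $j$ give

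$$
0=(N-r)\,S_r(k;j)=\sum_{i=0}^j\binom jiS_{r+1}(k,j-i;i)=\mu_j([a,b]).
$$

So $\mu_j=0$, a contradiction. All $\mu_j$ therefore vanish, and $S_{r+1}\equiv0$. Induction and Lemma 2 give $\nu_N=0$, contrary to assumption. ∎

### A.5 Proof of Proposition 1

**Proposition 1.** *On a set with nonempty interior, the four noise models of Section 6 obey the stated lower bounds.*

*Proof.* (1) Let $H<N$ and consider multisets of size $N$. For finitely supported noise, $f_\psi$ is a sum of smooth functions of $Zx$, where $Z$ ranges over a finite set of $H\times N$ matrices that does not depend on $\psi$. Each $Z$ has a nonzero kernel vector. The product of the directional derivatives along these vectors is a nonzero operator $P(\partial)$ with $P(\partial)f_\psi=0$.

For noise uniform on $[p,q]$, integrate out the $HN$ weights one at a time using

$$
x\,\mathbb E\chi'(y+zx)=\frac{\chi(y+qx)-\chi(y+px)}{q-p}.
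$$

This shows that $(\prod_ix_i)^Hf_\psi$ is a sum of smooth functions of $Zx$ with $Z\in\{p,q\}^{H\times N}$. It is annihilated by an operator of the same kind. In both cases (O1) and (O2), at a point with distinct nonzero elements, rule out universality.

(2) On multisets of size three, $f_\psi$ depends only on $\sum_ix_i$ and $\sum_ix_i^2$. Every interval contains distinct multisets on which these agree.

(3) Exchanging the first coordinates of two elements leaves the joint law of the heads unchanged. For two generic points in a box inside $K$, the exchange changes the multiset.

(4) Suppose $H<\min(N,C)$, and view $x$ as an $N\times C$ matrix. Then $f_\psi(x)=\mathbb E\,\psi(Zx)$ for a random $H\times N$ matrix $Z$. The derivative $\partial/\partial x_{ic}$ acts on $\psi$ as $\sum_{t\le H}Z_{ti}\partial_{tc}$. This matrix of commuting operators factors through dimension $H$, so

$$
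\det\big(\partial/\partial x_{ic}\big)_{i,c\le H+1}\,f_\psi=0 .
$$

Again (O1) and (O2) rule out universality. ∎

### A.6 Proof of Theorem 3

**Theorem 3.** *Under the stated conditions on $\Theta$, the layer (1) is universal in expectation on graphs with at most $N$ nodes and features in a compact set $K$.*

*Proof.* Each $a_v$ has variance one. The layer (1) is therefore the model of Section A.1 in dimension $C+1$, with feature set $\{1\}\times K$ and

$$
\Gamma=s^2\big(\Theta+e_1e_1^\top\big),\qquad B_{uv}=\frac{s^2A_{uv}}{\sqrt{(1+\deg u)(1+\deg v)}} .
$$

The map from labeled graphs to matrices $B$ is injective and commutes with relabeling. Targets on graphs are thus exactly the continuous invariant functions of $(B,x)$.

The entries of $\Gamma$ are positive and $B_{\max}\le s^2/2<\Gamma_{11}$, so $\delta>0$. Every $\lambda\in\Lambda$ is $s^2$ times an algebraic number. For a nonzero integer vector $d$, it follows that

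$$
(\Gamma d)_1+\lambda=s^2\big((\Theta d)_1+d_1+\lambda/s^2\big)\ne0,
$$

because $(\Theta d)_1$ is transcendental. Multiplication by $e^{\Gamma d+\lambda e_1}$ therefore moves the first coordinate away from $1$. This verifies (5), and Lemma 3 applies. ∎
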